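# Nearly Linear Query Complexity in Every Norm for Exact-Value Black-box Attacks on Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box adversary sees the values of a loss but not its gradient, and pays for every query. For nonsmooth losses, such as those of ReLU networks, the best known query bounds are linear in the dimension $d$ when the Lipschitz constant and the diameter of the perturbation set are Euclidean. They are quadratic in $d$ when these constants are measured in the $L_\infty$ norm or in a general norm. We show that nearly linear dependence is possible in every norm, provided that queries return exact values.

Let the loss be $G$-Lipschitz near a convex body of diameter $D$, both in an arbitrary norm, and let $\Delta$ bound the initial suboptimality. We give a Frank-Wolfe scheme that reaches expected $\delta$-Goldstein Frank-Wolfe gap $\eta$ with
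$$\widetilde O\big(dG^2D^2\eta^{-2}(1+D\Delta/(\delta\eta))\big)$$
queries in expectation. For convex losses, $\widetilde O(dG^2D^2/\eta^2)$ queries give expected error $\eta$. For a general norm these results bound queries only, not running time. For $L_\infty$ boxes we also give an explicit algorithm. The main tool is an inequality, valid in every finite-dimensional normed space, for the error of Bayesian denoising under Gaussian noise.

## 1 Introduction

An adversarial attack searches a small set of perturbations of an input for one that changes the prediction of a neural network. In the black-box setting the search may use only values of the attack loss. Images have very many coordinates, so the central theoretical question is how the number of queries grows with the dimension $d$.

Chen, Zhou, Yi and Gu (2018) proposed a Frank-Wolfe attack that estimates gradients with random sensing vectors, and proved a query bound that is linear in $d$. Two features separate this bound from the attacks it describes. It assumes a smooth loss, which excludes ReLU networks. Its constants are also Euclidean, while the $L_\infty$ ball of radius $\epsilon$ has Euclidean diameter $2\epsilon\sqrt d$.

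Later work removed smoothness, most recently with a Euclidean bound linear in $d$ (Buzaglo and Kornowski, 2026). The second issue remained. For a loss that is Lipschitz in the norm of the attack, that bound has order $d^2$ on the $L_\infty$ ball. To our knowledge, no subquadratic bound was known for general norms even for convex losses at constant relative accuracy, where the $\widetilde O(d^2)$ bound goes back to Protasov (1996).

We prove that the dependence on $d$ is nearly linear in every norm. All of our results assume exact function values and bound expected errors and expected numbers of queries.

1. For every norm, every convex body and every Lipschitz loss, a Frank-Wolfe scheme matches the Euclidean query bound of Buzaglo and Kornowski up to logarithms, with all constants measured in the given norm (Theorem 4.6).
2. For convex Lipschitz losses, $\widetilde O(dG^2D^2/\eta^2)$ queries suffice in every norm (Theorem 4.7). Consequently, any convex function from a symmetric convex body to $[0,1]$ can be minimized to error $\eta$ with $\widetilde O(d/\eta^4)$ queries (Corollary 4.8).
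3. Both results follow from an online theorem. In every norm, logarithmically many linear measurements of each gradient, on average, give regret $\widetilde O(\sqrt{dS})$ over $S$ rounds (Theorem 4.5). Its proof rests on a new denoising inequality (Lemma 4.4).

For a general norm our algorithm comes from a minimax argument, and we do not bound its running time. For $L_\infty$ boxes we give an explicit algorithm with the same guarantees.

Section 2 discusses earlier work, Section 3 describes the algorithms, and Section 4 states the guarantees. Section 5 lists open questions. The proofs are in Appendices A and B.

## 2 Related Work

**Black-box Frank-Wolfe Methods:** Balasubramanian and Ghadimi (2018), Chen et al. (2018) and Sahu et al. (2019) analyzed zeroth-order Frank-Wolfe methods for smooth losses. Liu et al. (2024) introduced the Goldstein Frank-Wolfe gap for Lipschitz losses and obtained Euclidean bounds of order $d^{3/2}$. Buzaglo and Kornowski (2026) improved this to $O(dG^2D^3\Delta/(\delta\eta^3))$, following the unconstrained result of Kornowski and Shamir (2024). Our outer loop is their constrained version of the online-to-nonconvex conversion of Cutkosky et al. (2023). Our contribution is the inner loop.

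**Derivative-free Convex Optimization:** Two-point estimators use $O(dG^2D^2/\eta^2)$ queries in the Euclidean norm (Duchi et al., 2015; Shamir, 2017). Nearly linear bounds are also known for $L_p$ with $p\le2$ (Akhavan et al., 2022). Cutting-plane methods use $\widetilde O(d^2)$ values on any convex body (Protasov, 1996; Lee et al., 2018). Kerger (2026) and Zhang et al. (2026) proved nearly matching Euclidean lower bounds for exact values. Wang et al. (2018) and Cai et al. (2022) estimate gradients by compressed sensing, under sparsity or compressibility assumptions that we do not make.

**Techniques:** We use classical results on finite-dimensional normed spaces, and Lemma B.3 adapts Pisier's proof of the $K$-convexity bound (see Pisier, 1989). Passing from a Bayesian learner to a worst-case learner follows Bubeck et al. (2015). Gaussian smoothing of a potential is standard in online learning (Abernethy et al., 2014). Randomly chosen precision levels come from multilevel Monte Carlo (Rhee and Glynn, 2015). Lemma 4.2 is a weak form of the affine approximation theorem of Dorronsoro (1985). Our $L_\infty$ estimator is an instance of precision sampling (Andoni et al., 2011).

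## 3 Methodology

### 3.1 Notation

We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$, $\|\cdot\|_*$ for its dual, $\mathcal B_*$ for the dual unit ball, and $|\cdot|$ for the Euclidean norm. The vectors $Z,Z'$ are independent standard Gaussians. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\log(2dGD/\eta)$, or of $\log(2dS)$ in online statements. All maps are measurable. We write $f_h(z)$ for the average of $f$ over the Euclidean ball of radius $h$ around $z$.

### 3.2 Problem Formulation

Given an attack loss $f$, a convex body $\mathcal X$ and an original input $x_{\rm ori}\in\mathcal X$, the adversary considers
$$\min_{x\in\mathcal X}f(x).$$
The standard example is $\mathcal X=\{x:\|x-x_{\rm ori}\|_\infty\le\epsilon\}\cap[0,1]^d$. A query returns the exact value of $f$ at one point of a neighborhood of $\mathcal X$.

Finite differences give approximate linear measurements of a gradient. We therefore study the following problem, normalized so that $\mathcal X$ has diameter at most $1$.

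**Measurement game.** Unknown maps $\Gamma_1,\dots,\Gamma_S:\mathcal X\to\mathcal B_*$ are fixed in advance. In round $s$ the learner chooses $v_s\in\mathcal X$, which determines $g_s=\Gamma_s(v_s)$. It then submits sensing vectors $u$ adaptively. Each answer is a function of $(s,v_s,u)$ that lies within $\kappa|u|$ of $\langle g_s,u\rangle$, where $\kappa$ is a tolerance. The regret is
$$\max_{x^*\in\mathcal X}\ \mathbb E\sum_{s=1}^S\langle g_s,v_s-x^*\rangle .$$
Throughout, $\ell=\lceil C_0\log(2dS)\rceil$ for a sufficiently large absolute constant $C_0$.

### 3.3 Averaging vs. Denoising

Put $w=\mathbb E\|Z\|$ and $w_*=\mathbb E\|Z\|_*$. For a general norm we choose linear coordinates, by Lemma B.1(b), in which
$$w\,w_*\le Cd\log(2d).\tag{1}$$

The following outline ignores logarithms. With $k$ measurements we can produce a sample of $g+(w/k)Z$. By (1), its noise has dual norm about $n=d/k$. Averaging removes this noise after about $n^2$ rounds, which costs $d^2/k$ queries. Taking $k=d$ does not help, because some norms need $d$ rounds even with exact gradients.

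We denoise the sample before using it. The denoising error is both bounded in norm and dominated by the Gaussian noise. We prove that such errors average out after about $n$ rounds, rather than $n^2$. Each precision level $k=1,2,4,\dots$ then costs about $nk=d$ queries in total.

### 3.4 Frank-Wolfe Black-box Attacks

Algorithm 1 takes Frank-Wolfe steps. A learner for the measurement game replaces the linear minimization oracle.

**Algorithm 1: Frank-Wolfe black-box attack**

1. Input $T,S,\gamma$. Set $x_0=x_{\rm ori}$.
2. For $t=0,\dots,T-1$, start a new copy of the learner and perform steps 3 and 4.
3. For $s=1,\dots,S$:
   - Receive $v_s$. Draw $\xi_s$ uniformly from $[0,1]$, and draw $(e_s,h_s)$ as in Lemma 4.2.
   - Set $z_s=x_t+\xi_s\gamma(v_s-x_t)+e_s$.
   - Answer each sensing vector $u\neq0$ by $|u|\,\big(f(z_s+h_su/|u|)-f(z_s)\big)/h_s$.
4. Set $x_{t+1}=x_t+\gamma(v_s-x_t)$ for a uniformly random $s\in\{1,\dots,S\}$.
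5. Output $\hat x=x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

Algorithm 2 turns measurements of $g\in\mathcal B_*$ into a nearly Gaussian observation. It uses the matrices $A_k$ and the constant $C_1$ of Lemma B.1(c). Put
$$R_k=3C_1w/\sqrt k,\qquad \beta_k=2R_k\sqrt\ell,\qquad \sigma_0=6C_1w\sqrt\ell .$$

**Algorithm 2: GRAD_EST$(k)$**

1. Measure $g$ with the rows of $A_k$. Choose $\tilde g\in\mathcal B_*$ that minimizes the largest discrepancy with the answers.
2. Repeat until $k$ vectors $Z_1,\dots,Z_k$ have been accepted:
   - Draw $Z$ and obtain the answer $a$ to the sensing vector $Z$.
   - Let $\tilde b$ be $(a-\langle\tilde g,Z\rangle)/\beta_k$, clipped to $[-1,1]$.
   - Accept $Z$ with probability $\exp(\tilde b-1)$.
3. Return $\tilde g+(\beta_k/k)\sum_iZ_i$.

Algorithm 3 is a learner that knows a prior on $(x^*,\Gamma_1,\dots,\Gamma_S)$. Our final learner is a fixed mixture of such learners, and its guarantee involves no prior.

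**Algorithm 3: Bayesian learner, round $s$**

1. Play the posterior mean of $x^*$, rounded to a finite $(1/S)$-net $\mathcal V$ of $\mathcal X$.
2. Draw $j_s\in\{0,\dots,\ell\}$ independently, with $\Pr(j_s\ge j)=2^{-j}$.
3. Call GRAD_EST$(2^{j_s})$. Update the posterior, treating the result as a sample of $N(g_s,\sigma_{j_s}^2I)$, where $\sigma_j=2^{-j}\sigma_0$.

## 4 Main Theory

**Assumption 4.1.** The convex body $\mathcal X$ has diameter at most $D$ in $\|\cdot\|$. The loss $f$ is $G$-Lipschitz for $\|\cdot\|$ on an open convex set $\mathcal U\supset\mathcal X$, and can be evaluated exactly on $\mathcal U$. The algorithm knows the norm, $\mathcal X$, $\mathcal U$ and $G$.

### 4.1 Convergence Criterion

Let $\partial_\delta f(x)$ be the closed convex hull of the gradients $\nabla f(z)$ at the differentiability points $z\in\mathcal U$ with $\|z-x\|<\delta$. Following Liu et al. (2024), but in the given norm, define
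$$\operatorname{gap}_\delta(x)=\min_{g\in\partial_\delta f(x)}\ \max_{v\in\mathcal X}\ \langle g,x-v\rangle .$$
For continuously differentiable $f$, this tends to the usual Frank-Wolfe gap as $\delta\to0$.

### 4.2 Guarantee for Gradient Estimation

At a random point and a random scale, all finite differences of a Lipschitz function measure nearly the same vector.

**Lemma 4.2.** For all $\nu,L,\kappa>0$ there is a distribution on $(0,\nu]$, depending only on $d,\nu,L,\kappa$, with the following property. Let $f$ be $L$-Lipschitz for $|\cdot|$ on the Euclidean ball of radius $3\nu$ around $p$. Draw $h$ from this distribution, draw $e$ independently and uniformly from $\{|e|\le\nu\}$, and put $z=p+e$. With probability at least $1-\kappa$,
$$\sup_{|u|\le1}\Big|\frac{f(z+hu)-f(z)}h-\langle\nabla f_h(z),u\rangle\Big|\le\kappa .$$

**Lemma 4.3.** Whatever the answers, GRAD_EST$(k)$ makes at most $9k$ measurements in expectation. If the tolerance $\kappa$ is small enough, then for all $g\in\mathcal B_*$ and $k\le2^\ell$ its output is within total variation distance $3k\exp(-\ell)$ of $N(g,(\sigma_0/k)^2I)$.

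The next lemma is the main technical result. It assumes no relation between the norm and the Euclidean structure.

**Lemma 4.4 (Denoising inequality).** Let $g$ be a random vector in $\mathcal B_*$, independent of $Z$. For $\sigma,\lambda>0$, put
$$r=g-\mathbb E[g\mid g+\sigma Z],\qquad \psi(m)=\mathbb E\|m+\lambda Z\|_* .$$
Let $\tilde r$ be the conditional expectation of $r$ given any $\sigma$-field. Then for every $m\in\mathbb R^d$ and every integer $\ell\ge2$,
$$\mathbb E\,\psi(m+\tilde r)\le\psi(m)+C\Big(\frac{\ell^3\sigma}{\lambda}+\sqrt d\,2^{-\ell}\Big).$$

**Theorem 4.5.** Consider the measurement game with a sufficiently small tolerance $\kappa>0$, depending on the norm, $\mathcal X$ and $S$.

(a) For every norm there is a randomized learner with regret at most $C\ell^4\sqrt{dS}$. It makes $O(\ell)$ measurements per round in expectation.

(b) If the norm is $L_\infty$ and $\mathcal X$ is an axis-parallel box, there is an explicit learner with regret at most $\sqrt{dS}+2$. It uses $O(\ell^2)$ measurements and $O(d\ell^2)$ real arithmetic operations per round.

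In both parts the bound on measurements holds whatever the answers are.

### 4.3 Convergence Guarantee for the Black-box Attack

**Theorem 4.6.** Suppose Assumption 4.1 holds. Let $0<\delta\le D$ and $0<\eta\le GD$, and let $\Delta>0$ be a known upper bound on $f(x_{\rm ori})-\min_{\mathcal X}f$. Run Algorithm 1 with a learner from Theorem 4.5, sufficiently small $\nu$ and $\kappa$, and
$$\gamma=\frac{\delta}{2D},\qquad T=\Big\lceil\frac{3\Delta}{\gamma\eta}\Big\rceil .$$
For a suitable $S=\widetilde O(dG^2D^2/\eta^2)$, the output satisfies $\mathbb E\operatorname{gap}_\delta(\hat x)\le\eta$, and the expected number of queries is
$$\widetilde O\Big(\frac{dG^2D^2}{\eta^2}\Big(1+\frac{D\Delta}{\delta\eta}\Big)\Big).$$

**Theorem 4.7.** Suppose Assumption 4.1 holds, $f$ is convex on $\mathcal U$, and $0<\eta\le GD$. There is a randomized algorithm that returns $\hat x\in\mathcal X$ with $\mathbb Ef(\hat x)-\min_{\mathcal X}f\le\eta$, using $\widetilde O(dG^2D^2/\eta^2)$ queries in expectation.

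**Corollary 4.8.** Let $\mathcal X$ be a known centrally symmetric convex body, let $f:\mathcal X\to[0,1]$ be convex, and let $0<\eta\le1$. A point with $\mathbb Ef(\hat x)-\inf_{\mathcal X}f\le\eta$ can be found with $\widetilde O(d/\eta^4)$ exact values of $f$ in expectation.

**Remark 4.9.** To apply a Euclidean result in another norm, one must change the constants. By John's theorem this multiplies $G^2D^2$ by at most $d$, and the cube attains that factor. Theorems 4.6 and 4.7 replace it by a polylogarithm. Corollary 4.8 improves on the $\widetilde O(d^2)$ cutting-plane bound when $\eta$ exceeds $d^{-1/4}$ by a polylogarithmic factor.

**Remark 4.10.** The dependence on $d$ is optimal up to logarithms. On the $L_\infty$ ball, minimizing a convex $L_\infty$-Lipschitz function to small constant relative accuracy takes $\Omega(d)$ queries even when each query returns a full subgradient (Nemirovski and Yudin, 1983; Braun et al., 2017). This lower bound also covers the Goldstein gap for small constant $\delta/D$, since convexity gives
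$$\operatorname{gap}_\delta(x)\ge f(x)-\min_{\mathcal X}f-2G\delta .$$
At such accuracies, black-box and white-box $L_\infty$ attacks therefore have the same worst-case oracle complexity up to logarithms. Moreover, the Euclidean lower bound of Zhang et al. (2026) shows that, for $\eta\ge GD/\sqrt d$, no bound valid in all norms improves on Theorem 4.7 by more than logarithmic factors.

## 5 Conclusions and Future Work

With exact loss values and fixed relative accuracy, a black-box adversary needs only nearly linearly many queries to reach Goldstein stationarity, or near-optimality for a convex loss. This holds for every convex perturbation set and every norm.

Three questions remain. We do not know whether a polynomial-time algorithm achieves these bounds in every norm. Lemma 4.2 may use extremely small finite-difference steps, and we have not bounded the numerical precision required. Finally, we do not prove that the dependence on $\delta$ and $\eta$ in Theorem 4.6, or on $\eta$ in Corollary 4.8, is optimal.

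## A Proof of the Main Results

### A.1 Proof of Lemma 4.2

Let $\chi$ be a Lipschitz cutoff equal to $1$ within distance $2\nu$ of $p$ and to $0$ beyond distance $3\nu$. Put $F=\chi\cdot(f-f(p))$. Then $\int|\nabla F|^2$ is bounded in terms of $d,\nu,L$. Define
$$E(z,h,u)=\frac{F(z+hu)-F(z)}h-\langle\nabla F_h(z),u\rangle .$$
For $|z-p|\le\nu$, $h\le\nu$ and $|u|\le1$, this is the error in the lemma.

Let $u$ be uniform in the unit ball, and let $\phi(\zeta)=\mathbb E_u\exp(i\langle\zeta,u\rangle)$. Plancherel's theorem gives
$$\int\mathbb E_uE(z,h,u)^2\,dz=\int|\omega|^2|\widehat F(\omega)|^2\,\mu(h\omega)\,d\omega,$$
where
$$\mu(\zeta)=|\zeta|^{-2}\,\mathbb E_u\big|\exp(i\langle\zeta,u\rangle)-1-i\langle\zeta,u\rangle\phi(\zeta)\big|^2 .$$
We have $\mu\le4$. Also $\mu(\zeta)\to0$ as $\zeta\to0$, by Taylor expansion, and as $|\zeta|\to\infty$, by the Riemann-Lebesgue lemma.

Given $\alpha>0$, choose $R>1$ so that $\mu\le\alpha$ outside the annulus $1/R\le|\zeta|\le R$. Let $h$ be uniform on
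$$\{\nu(2R^2)^{-n}:1\le n\le\lceil1/\alpha\rceil\}.$$
For each $\omega$, at most one of these values puts $h\omega$ in the annulus. Hence $\mathbb E_h\mu(h\omega)\le5\alpha$, and
$$\mathbb E_{z,h,u}E(z,h,u)^2\le C(d,\nu,L)\,\alpha .$$

For the points under consideration, $E$ is $2L$-Lipschitz in $u$. Thus $\sup_{|u|\le1}|E|>\kappa$ forces $\mathbb E_uE^2\ge c(d,L,\kappa)>0$. Markov's inequality proves the lemma when $\alpha$ is small enough. ∎

### A.2 Proof of Lemma 4.3

Step 1 uses at most $k$ measurements. Every trial in step 2 is accepted with probability at least $\exp(-2)$. This gives the bound $9k$.

The vector $g$ has discrepancy at most $\kappa$, so $\tilde g$ does too. Therefore
$$g-\tilde g\in2\mathcal B_*,\qquad\|A_k(g-\tilde g)\|_\infty\le2\kappa .$$
By Lemma B.1(c), the compact set $\{a\in2\mathcal B_*:|a|\ge R_k\}$ does not meet $\ker A_k$. For small $\kappa$ it follows that $|g-\tilde g|\le R_k$.

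Put $b=\langle g-\tilde g,Z\rangle/\beta_k$. This is a centered Gaussian variable with variance at most $1/(4\ell)$. Reweighting the law of $Z$ by $\exp(b)$ gives $N((g-\tilde g)/\beta_k,I)$. An accepted vector has instead the law obtained by reweighting with $\exp(\tilde b)$. The two weights satisfy
$$|\exp(\tilde b)-\exp(b)|\le3\kappa|Z|/\beta_k+\exp(|b|)\,\mathbf 1\{|b|>1\}.$$

We have $\mathbb E\exp(2|b|)\le2\exp(1/4)$ and $\Pr(|b|>1)\le2\exp(-2\ell)$. By Cauchy-Schwarz, the right side has expectation at most $3\exp(-\ell)$ for small $\kappa$. Since $\mathbb E\exp(b)\ge1$, the normalized laws are within total variation distance $3\exp(-\ell)$.

The $k$ accepted vectors are independent. If they had the exact Gaussian law, the output would be $N(g,(\beta_k^2/k)I)$. Finally, $\beta_k/\sqrt k=\sigma_0/k$. ∎

### A.3 Proof of Lemma 4.4

Fix $m$ and put $\tau=\sqrt d\,2^{-\ell}$. Define
$$B(a)=\psi(m+a)+\psi(m-a)-2\psi(m).$$
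This function is even, convex and $2$-Lipschitz for $\|\cdot\|_*$, with $B(0)=0$. Since $\mathbb E\tilde r=0$, Jensen's inequality gives $\mathbb E\psi(m-\tilde r)\ge\psi(m)$. A second application gives
$$\mathbb E\psi(m+\tilde r)-\psi(m)\le\mathbb EB(\tilde r)\le\mathbb EB(r).$$
It remains to bound $\mathbb EB(r)$.

For each $\sigma>0$, let $\hat g_\sigma(y)=\mathbb E[g\mid g+\sigma Z=y]\in\mathcal B_*$. Define
$$F_{\sigma,g}(z)=g-\hat g_\sigma(g+\sigma z),\qquad r_\sigma=F_{\sigma,g}(Z),\qquad b_\sigma=\mathbb E[r_\sigma\mid g].$$
All three have dual norm at most $2$. We use the operators $P_\rho$ of Lemma B.3.

**Step 1: the bias.** We show that, for all $c,\sigma>0$,
$$\mathbb EB(c\,b_\sigma)\le\frac{12\ell c^2\sigma}\lambda+4c\tau .\tag{2}$$

Put $\rho=c\sigma/\lambda$. If $\rho>1/(3\ell)$, then (2) follows from $B(cb_\sigma)\le4c$. Assume $\rho\le1/(3\ell)$. Take $Z'$ independent of $(g,Z)$ and let
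$$y=g+\sigma Z,\qquad W=\rho Z+\sqrt{1-\rho^2}\,Z' .$$
The key identity is
$$r_\sigma+\sigma Z=y-\mathbb E[g\mid y]=\sigma\,\mathbb E[Z\mid y].$$
Since $\lambda\rho=c\sigma$, it implies $cr_\sigma+\lambda W=\lambda\,\mathbb E[W\mid y,Z']$. By Jensen's inequality,
$$\mathbb E\|m+cr_\sigma+\lambda W\|_*\le\psi(m).$$

The vector $W$ is standard Gaussian and independent of $g$, and $\mathbb E[r_\sigma\mid g,W]=P_\rho F_{\sigma,g}(W)$. Conditioning on $(g,W)$ therefore gives
$$\mathbb E\|m+cP_\rho F_{\sigma,g}(W)+\lambda W\|_*\le\psi(m).$$
Lemma B.3, applied for fixed $g$ with $\Phi=\|\cdot\|_*$, gives
$$\mathbb E\|P_\rho F_{\sigma,g}(W)-b_\sigma\|_*\le6\ell\rho+2\tau .$$
Because $b_\sigma$ is independent of $W$, we conclude that
$$\mathbb E\psi(m+cb_\sigma)=\mathbb E\|m+cb_\sigma+\lambda W\|_*\le\psi(m)+c(6\ell\rho+2\tau).$$

The same argument applies with $-m$ in place of $m$. Since $\psi$ is even, adding the two inequalities proves (2).

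**Step 2: comparison with a coarser noise level.** Put $M=144\ell^2$ and
$$q=P_{1/M}F_{M\sigma,g}(Z)=g-\mathbb E_{Z'}\,\hat g_{M\sigma}\big(y+\sigma\sqrt{M^2-1}\,Z'\big).$$
The vector $g-q$ is a function of $y$. Hence $r_\sigma=q-\mathbb E[q\mid y]$. Convexity and evenness of $B$ give
$$\mathbb EB(cr_\sigma)\le\mathbb EB(2cq)\le\tfrac12\mathbb EB(4c\,b_{M\sigma})+\tfrac12\mathbb EB\big(4c(q-b_{M\sigma})\big).$$

The first term is bounded by (2). For the second, apply Lemma B.3 for fixed $g$, with $\rho=1/M$ and the $8c$-Lipschitz function $\Phi(a)=B(4ca)$. Since $12\ell/M=1/(12\ell)$,
$$\mathbb EB\big(4c(q-b_{M\sigma})\big)\le\mathbb EB\Big(\frac c{12\ell}\,r_{M\sigma}\Big)+16c\tau .$$
Writing $H(\sigma,c)=\mathbb EB(cr_\sigma)$, we obtain
$$H(\sigma,c)\le\frac{96\ell Mc^2\sigma}\lambda+16c\tau+\frac12H\Big(M\sigma,\frac c{12\ell}\Big).\tag{3}$$

**Step 3: iteration.** The substitution $(\sigma,c)\mapsto(M\sigma,c/(12\ell))$ preserves $c^2\sigma$ and decreases $c$. Iterate (3) starting from $c=1$. The remainder tends to zero because $H(\sigma,c)\le4c$. Thus
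$$\mathbb EB(r)=H(\sigma,1)\le192\,\ell M\sigma/\lambda+32\tau .$$
Since $M=144\ell^2$, this proves the lemma. ∎

### A.4 Proof of Theorem 4.5(a)

Translate $\mathcal X$ so that it contains $0$. Then $\|x\|\le1$ on $\mathcal X$. Let $\mathcal N\subset\mathcal B_*$ be a finite net, to be chosen in Step 3. No estimate below depends on its size.

An *instance* consists of $x^*\in\mathcal V$ and maps $\Gamma_1,\dots,\Gamma_S:\mathcal V\to\mathcal N$. There are finitely many instances. We first study the *ideal game*, in which GRAD_EST$(2^j)$ returns an exact sample of $N(g_s,\sigma_j^2I)$.

**Step 1: Bayesian regret.** Fix a prior on instances and run Algorithm 3. For the analysis, generate observations at every level. Let $y_{s,\ell}$ be $g_s$ plus independent $N(0,\sigma_\ell^2I)$ noise. Obtain $y_{s,j-1}$ from $y_{s,j}$ by adding independent $N(0,(\sigma_{j-1}^2-\sigma_j^2)I)$ noise.

Let $\mathcal F_s$ be generated by $\mathcal F_{s-1}$, $j_s$ and $y_{s,0},\dots,y_{s,j_s}$, with $\mathcal F_0$ trivial. The coarser observations carry no further information about the instance, so $\mathcal F_s$ gives the learner's posterior. Define
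$$\hat g_{s,-1}=\mathbb E[g_s\mid\mathcal F_{s-1}],\qquad\hat g_{s,j}=\mathbb E[g_s\mid\mathcal F_{s-1},y_{s,0},\dots,y_{s,j}]=\mathbb E[g_s\mid\mathcal F_{s-1},y_{s,j}],$$
and put $Y_{s,j}=\hat g_{s,j}-\hat g_{s,j-1}$ for $0\le j\le\ell$.

The learner plays within $1/S$ of $\mathbb E[x^*\mid\mathcal F_{s-1}]$. Also
$$\mathbb E\big\langle g_s,\mathbb E[x^*\mid\mathcal F_{s-1}]\big\rangle=\mathbb E\langle\hat g_{s,-1},x^*\rangle .$$
Telescoping $g_s-\hat g_{s,-1}$ over the levels gives
$$\mathbb E\sum_s\langle g_s,v_s-x^*\rangle\le1+\sum_{j=0}^\ell\Big|\mathbb E\sum_s\langle Y_{s,j},x^*\rangle\Big|+\sum_s\mathbb E\|g_s-\hat g_{s,\ell}\|_* .\tag{4}$$

*The last term.* The vector $g_s-\hat g_{s,\ell}$ is the difference between a conditional expectation of the observation noise and that noise. The last term of (4) is therefore at most $2S\sigma_\ell w_*$. By (1),
$$\sigma_0w_*\le Cd\,\ell^{3/2}.\tag{5}$$
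Since $\sigma_\ell=2^{-\ell}\sigma_0$, this term is at most $1$.

*The level $j=0$.* The vectors $Y_{s,0}$ are martingale differences of dual norm at most $2$. They are orthogonal in expectation for the Hilbert norm of Lemma B.1(a). Hence $\mathbb E\|\sum_sY_{s,0}\|_*\le2\sqrt{dS}$.

*The levels $j\ge1$.* Fix $j$ and let
$$m_s=\sum_{i\le s}\mathbf 1\{j_i\ge j\}\,Y_{i,j}.$$
This vector is $\mathcal F_s$-measurable. The level $j_s$ is independent of $(x^*,\mathcal F_{s-1},Y_{s,j})$, so
$$\Big|\mathbb E\sum_s\langle Y_{s,j},x^*\rangle\Big|=2^j\,|\mathbb E\langle m_S,x^*\rangle|\le2^j\,\mathbb E\|m_S\|_* .\tag{6}$$

Given $\mathcal F_{s-1}$, the vector $Y_{s,j}$ is a conditional expectation of $g_s-\hat g_{s,j-1}$. The latter is a denoising error at noise level $\sigma_{j-1}$. Apply Lemma 4.4 to the conditional law of $g_s$, with $m=m_{s-1}$. For any $\lambda>0$ this gives
$$\mathbb E[\psi(m_s)\mid\mathcal F_{s-1}]\le\psi(m_{s-1})+C2^{-j}\Big(\frac{\ell^3\sigma_{j-1}}\lambda+\sqrt d\,2^{-\ell}\Big).$$
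Sum over $s$, and use $\|m\|_*\le\psi(m)$, $\psi(0)=\lambda w_*$ and $\sigma_{j-1}=2^{1-j}\sigma_0$:
$$2^j\,\mathbb E\|m_S\|_*\le2^j\lambda w_*+\frac{CS\ell^3\sigma_0}{2^j\lambda}+CS\sqrt d\,2^{-\ell}.$$

Choose $\lambda$ to balance the first two terms. By (5), the right side is at most $C\ell^{9/4}\sqrt{dS}$. Substituting in (6) and (4) shows that the Bayesian regret is at most
$$R:=C\ell^{13/4}\sqrt{dS}$$
for every prior.

**Step 2: removing the prior.** For each prior, list the values of $\mathbb E\sum_s\langle g_s,v_s-x^*\rangle$ that its Bayesian learner attains on the individual instances. Let $\mathcal R$ be the convex hull of these finite-dimensional vectors.

Suppose that $\mathcal R$ contains no vector whose coordinates are all below $R+1$. Separate $\mathcal R$ from the open convex set of such vectors. The separating functional has nonnegative coefficients, so after normalization it is a prior. Every Bayesian learner has average regret at least $R+1$ under this prior, which contradicts Step 1. Hence a finite mixture of Bayesian learners has regret below $R+1$ on every instance of the ideal game.

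**Step 3: the actual game.** Given arbitrary maps $\Gamma_s$, round their values to $\mathcal N$. Compare the actual run of the mixture with its ideal run on the rounded maps.

We have $\mathbb E2^{j_s}\le\ell+1$. By Lemma 4.3, the observations in one round can be coupled to disagree with probability at most
$$3(\ell+1)\exp(-\ell)+\max_{g\in\mathcal B_*}\min_{g'\in\mathcal N}|g-g'|/\sigma_\ell .$$
Choose $\mathcal N$ so fine that this is at most $S^{-2}$, and so that $\mathcal N$ is a $(1/S)$-net for $\|\cdot\|_*$. The two runs then disagree with probability at most $1/S$.

The sum defining the regret lies in $[-S,S]$, so disagreement costs at most $2$. Rounding the gradients and $x^*$ costs at most $2$ more. The regret is therefore at most $R+5$. By Lemma 4.3, the expected number of measurements per round is at most $9(\ell+1)$. ∎

### A.5 Proof of Theorem 4.5(b)

We use the original coordinates, in which $\|g\|_1\le1$. Draw $U_1,\dots,U_d$ independently and uniformly from $(0,1)$, and define
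$$q_i=\operatorname{sign}(g_i)\,\mathbf 1\{|g_i|\ge U_i\}.$$
Then $\mathbb Eq=g$ and $\mathbb E|q|^2\le1$.

Suppose that such a vector $q_s$ is available in each round. Start from any $v_1\in\mathcal X$, and let $v_{s+1}$ be $v_s-\alpha q_s$ clipped to the box, with $\alpha=\sqrt{d/S}$. Then
$$2\alpha\langle q_s,v_s-x^*\rangle\le|v_s-x^*|^2-|v_{s+1}-x^*|^2+\alpha^2|q_s|^2 .$$
Since $|v_1-x^*|^2\le d$, summing and taking expectations gives regret at most $\sqrt{dS}$.

It remains to compute $q$. Put $a_i=g_i/U_i$. The variables $\min(a_i^2,1)$ are independent, lie in $[0,1]$, and have means at most $2|g_i|$. By the Chernoff bound, their sum is at most $2\ell$ with probability at least $1-\exp(-\ell)$. On this event:

- at most $2\ell$ coordinates have $|a_i|\ge1$;
- the squares of the other coordinates sum to at most $2\ell$;
- at most $8\ell$ coordinates have $|a_i|\ge1/2$.

Linear measurements of $a$ are linear measurements of $g$. Lemma B.2 with $n=128\ell$ uses $O(\ell^2)$ of them and estimates every $a_i$ within $1/8$. With probability at least $1-d\exp(-\ell)$, every $U_i$ is at least $\exp(-\ell)$. Measurement errors then add at most $\kappa\sqrt d\exp(\ell)$, which is at most $1/8$ for small $\kappa$.

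The $\min(d,8\ell)$ coordinates with the largest estimated magnitudes therefore include every $i$ with $|a_i|\ge1$. Measure these coordinates of $g$ directly, compare their magnitudes with $U_i$, and set all other coordinates of the output to zero. This returns $q$ unless some $U_i$ is within $\kappa$ of $|g_i|$.

The failure probability in one round is at most $(2d+1)\exp(-\ell)+2d\kappa$, which is at most $S^{-2}$ for small $\kappa$. Coupling with the run that uses the exact vectors $q_s$ adds at most $2$ to the regret. Each round takes $O(d\ell^2)$ arithmetic operations. ∎

### A.6 Proof of Theorem 4.6

Rescale the norm and $f$ so that $D=G=1$. Choose $S=\widetilde O(d/\eta^2)$ such that the regret bound of Theorem 4.5, plus $2$, is at most $\eta S/3$. Take $\kappa\le S^{-2}$ small enough for that theorem.

Put $\nu'=\max_{|a|\le2\nu}\|a\|$. Choose $\nu$ so that the closed Euclidean $3\nu$-neighborhood of $\mathcal X$ lies in $\mathcal U$, and
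$$\nu'<\delta/2,\qquad2\nu'\le\gamma\eta/3 .$$
Use Lemma 4.2 with $L=\max_{|a|\le1}\|a\|$.

Condition on $x_t=x$. By the minimax theorem there is $x^*\in\mathcal X$ such that
$$\langle g,x-x^*\rangle\ge\operatorname{gap}_\delta(x)\quad\text{for all }g\in\partial_\delta f(x).\tag{7}$$
Define
$$\Gamma_s(v)=\nabla f_{h_s}\big(x+\xi_s\gamma(v-x)+e_s\big).$$
This vector averages gradients at points within distance $\gamma+\nu'<\delta$ of $x$. It therefore belongs to $\partial_\delta f(x)\subset\mathcal B_*$.

The triples $(\xi_s,e_s,h_s)$ are independent of the learner's randomness. By Lemma 4.2, the finite differences in round $s$ measure $g_s=\Gamma_s(v_s)$ with tolerance $\kappa$, except with probability $\kappa$.

In every exceptional round, replace the answers by exact measurements. Conditional on all the triples, the modified run is a measurement game, so Theorem 4.5 applies. It differs from the actual run with probability at most $S\kappa\le1/S$. Thus the actual run satisfies
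$$\frac1S\sum_s\mathbb E\langle g_s,v_s-x^*\rangle\le\frac\eta3 .\tag{8}$$

The function $f_{h_s}$ is continuously differentiable, and $\xi_s$ is independent of $(v_s,e_s,h_s)$. Integrating over $\xi_s$ gives
$$\begin{aligned}\gamma\,\mathbb E_{\xi_s}\langle g_s,v_s-x\rangle&=f_{h_s}\big(x+\gamma(v_s-x)+e_s\big)-f_{h_s}(x+e_s)\\&\ge f\big(x+\gamma(v_s-x)\big)-f(x)-2\nu' .\end{aligned}$$
Average over $s$ and use (7) and (8):
$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\gamma\operatorname{gap}_\delta(x_t)+\frac{2\gamma\eta}3 .$$
Summing over $t$ yields
$$\mathbb E\operatorname{gap}_\delta(\hat x)\le\frac\Delta{\gamma T}+\frac{2\eta}3\le\eta .$$

Each round uses one query for $f(z_s)$ and one for each measurement. The expected total is $O(TS\ell^2)$, which is the stated bound. ∎

### A.7 Proofs of Theorem 4.7 and Corollary 4.8

For the theorem, normalize $D=G=1$ and choose $S,\kappa,\nu$ as in Section A.6, with $\delta=1$. Run one copy of the learner, taking finite differences at $z_s=v_s+e_s$. The argument for (8) applies to
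$$\Gamma_s(v)=\nabla f_{h_s}(v+e_s)$$
and to a minimizer $x^*$ of $f$ on $\mathcal X$. Since $f_{h_s}$ is convex,
$$\langle g_s,v_s-x^*\rangle\ge f_{h_s}(v_s+e_s)-f_{h_s}(x^*+e_s)\ge f(v_s)-f(x^*)-2\nu' .$$
The point $\hat x=S^{-1}\sum_sv_s$ therefore has expected error at most $\eta/3+2\nu'\le\eta$.

For the corollary, center $\mathcal X$ at $0$ and use the norm whose unit ball is $\mathcal X$. Put $\alpha=\eta/4$, and let $\mathcal U$ be the interior of $(1-\alpha)\mathcal X$. If $g$ is a subgradient at $z\in\mathcal U$, then
$$\alpha\langle g,u\rangle\le f(z+\alpha u)-f(z)\le1\quad\text{for all }u\in\mathcal X .$$
Thus $f$ is $(1/\alpha)$-Lipschitz on $\mathcal U$. Convexity also gives $f((1-2\alpha)x)\le f(x)+\eta/2$ for every $x\in\mathcal X$. Apply the theorem to the body $(1-2\alpha)\mathcal X$, with $D=2$, $G=1/\alpha$ and accuracy $\eta/2$. ∎

## B Auxiliary Lemmas

**Lemma B.1** (classical; see Pisier, 1989, Chapters 2, 3 and 5). For every norm on $\mathbb R^d$, the following hold.

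(a) (John.) There is a Hilbert norm $|\cdot|_H$ with $|a|_H\le\|a\|_*\le\sqrt d\,|a|_H$ for all $a$.

(b) (Lewis; Figiel and Tomczak-Jaegermann; Pisier.) After an invertible linear change of coordinates, $\mathbb E\|Z\|\cdot\mathbb E\|Z\|_*\le Cd\log(2d)$.

(c) (Milman; Pajor and Tomczak-Jaegermann.) There is an absolute constant $C_1$ such that, for every $k\ge1$, some matrix $A_k$ with at most $k$ orthonormal rows satisfies
$$|a|\le\frac{C_1\,\mathbb E\|Z\|}{\sqrt k}\,\|a\|_*\quad\text{for all }a\in\ker A_k .$$
For $k\ge d$ one may take $A_k=I$.

**Lemma B.2** (Charikar et al., 2004). For integers $n,\ell\ge1$ there are $O(n\ell)$ random linear measurements with coefficients in $\{0,\pm1\}$ that have the following property. For every $a\in\mathbb R^d$, with probability at least $1-d\exp(-\ell)$, medians of signed measurements estimate all coordinates of $a$ within $|a_{-n}|/\sqrt n$. Here $a_{-n}$ is $a$ with its $n$ coordinates of largest magnitude set to zero.

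For $-1\le\rho\le1$, define
$$P_\rho F(z)=\mathbb EF\big(\rho z+\sqrt{1-\rho^2}\,Z'\big).$$
This averaging operator preserves Gaussian expectations and multiplies Hermite polynomials of degree $k$ by $\rho^k$. The next lemma is Pisier's argument, written for an even convex function in place of a norm.

**Lemma B.3.** Let $F:\mathbb R^d\to\mathbb R^d$ satisfy $\|F\|_*\le2$ everywhere. Let $\Phi$ be even, convex and $\Lambda$-Lipschitz for $\|\cdot\|_*$. If $\ell\ge2$ is an integer and $0<\rho\le1/(3\ell)$, then
$$\mathbb E\,\Phi\big(P_\rho F(Z)-\mathbb EF(Z)\big)\le\mathbb E\,\Phi\big(3\ell\rho\,F(Z)\big)+2\Lambda\sqrt d\,2^{-\ell}.$$

*Proof.* For a polynomial $p$ of degree at most $\ell$, Bernstein's inequality gives
$$|p(\rho)-p(0)|\le\frac{\ell\rho}{\sqrt{1/4-\rho^2}}\max_{[-1/2,1/2]}|p|\le3\ell\rho\max_{[-1/2,1/2]}|p| .$$
By the Hahn-Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation $\|\mu\|\le3\ell\rho\le1$, such that $p(\rho)-p(0)=\int p\,d\mu$ for all these polynomials. Put
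$$Q=P_\rho-P_0-\int P_s\,d\mu(s).$$

The operator $Q$ annihilates Hermite polynomials of degree at most $\ell$. In degree $k>\ell$, its multiplier has absolute value at most $\rho^k+2^{-k}\le2^{-\ell}$. Parseval's identity and Lemma B.1(a) give
$$\mathbb E\|QF(Z)\|_*\le\sqrt d\,\big(\mathbb E|QF(Z)|_H^2\big)^{1/2}\le2\sqrt d\,2^{-\ell}.$$

Next apply Jensen's inequality, first to the probability measure $|\mu|/\|\mu\|$ and then to $P_s$. Since $\Phi$ is even,
$$\mathbb E\,\Phi\Big(\int P_sF(Z)\,d\mu(s)\Big)\le\mathbb E\,\Phi\big(\|\mu\|F(Z)\big)\le\mathbb E\,\Phi\big(3\ell\rho F(Z)\big).$$
The last step holds because an even convex function is nondecreasing along rays from the origin. Since $P_0F=\mathbb EF(Z)$, the two bounds and the Lipschitz property of $\Phi$ prove the lemma. ∎
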